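# Hardness of Learning DNF by Monotone Circuits of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alekhnovich, Braverman, Feldman, Klivans and Pitassi proved that DNF formulae are hard to learn when the hypothesis is an OR-of-thresholds. We extend worst-case hardness of learning DNF to hypotheses of unbounded depth. Assuming $\mathsf{NP}\not\subseteq\mathsf{RTIME}(N^{O(\log\log N)})$, we prove the following.

- Read-once monotone DNF formulae cannot be learned in polynomial time by monotone circuits, even with inverse polynomial advantage. The circuit may have any polynomial size, any depth, and arbitrary nondecreasing real-valued gates. This covers neural networks with nonnegative weights.
- Monotone DNF formulae cannot be PAC learned in polynomial time even if the hypothesis is the OR of such a circuit and polynomially many thresholds with weights of either sign.
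- It is hard to distinguish samples of length $L$ that fit a read-once monotone DNF of size $L^{\lambda}$ from samples on which every monotone Boolean circuit of size $L^{1-\lambda}$ has error at least $0.49$.

The reduction hides the clique-coloring problem behind a unique game. Its analysis is a sunflower argument in which positive and negative examples are processed separately, so that their descriptions become strategies for the two players of the game.

## 1 Introduction

Can a learner for DNF formulae escape NP-hardness by using a deep hypothesis? Alekhnovich et al. [ABFKP] showed that adding more terms does not help, and neither does replacing terms by halfspaces. Their argument depends on the top gate being an OR, since it bounds the contribution of each halfspace separately. It says nothing about a learner that takes a majority vote of DNF formulae or trains a network with many layers.

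We show that depth does not help as long as the hypothesis is built from monotone gates. This holds for targets as simple as an OR of ANDs over disjoint sets of unnegated variables.

### 1.1 Previous Work

Pitt and Valiant [PV88] proved the first hardness results for properly learning DNF. The main theorem of [ABFKP, Theorem 4] rules out polynomial-time learning of DNF by ORs-of-thresholds unless $\mathsf{NP}=\mathsf{RP}$. Feldman [Fel09] extended hardness of proper learning to learners with membership queries. Khot and Saket [KS08] proved hardness of weakly learning two-term DNF by DNF with constantly many terms. Ghoshal and Saket [GS21] allowed any function of constantly many halfspaces. Superpolynomial time bounds for DNF hypotheses appear in [KST23, Bsh23]. All of these results concern shallow hypotheses.

The closest result for deep hypotheses is due to Cavalar, de Rezende, Gray and Santhanam [CdRGS26]. They prove that learning monotone *formulae* by monotone circuits takes time $n^{\Omega(\log n)}$ under the randomized Exponential Time Hypothesis. Refutations of that hypothesis have since been announced (see [MIT26]). Their reduction takes time $2^{\tilde O(\sqrt N)}$, so it still excludes polynomial-time learners under a subexponential assumption. It does not give DNF targets. Hirahara [Hir22] proved NP-hardness of learning by arbitrary programs, but only when the hypothesis is larger than the target by a factor $n^{o(1)}$.

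Hardness for unrestricted hypotheses is known under average-case or cryptographic assumptions [DSS16, DV21, Var26]. There are barriers to basing it on the hardness of NP [ABX08].

### 1.2 Our Results

A *monotone hypothesis class* is an efficiently evaluable representation class whose members have monotone real circuits of polynomial size (see Section 2.1). Examples are AND/OR circuits, and threshold or ReLU networks with nonnegative weights and a thresholded output.

#### 1.2.1 Hardness for Monotone Hypotheses

**Theorem 1** *Let $H$ be a monotone hypothesis class and $k$ a constant. Suppose that some algorithm, for every read-once monotone DNF $f$ on $n$ variables and every distribution, runs in time $\mathrm{poly}(n)$ and with probability $2/3$ outputs $h\in H$ with $\Pr[h=f]\ge 1/2+n^{-k}$. Then $\mathsf{NP}\subseteq\mathsf{RTIME}(N^{O(\log\log N)})$.*

The theorem cannot be extended to membership queries, because they make monotone DNF properly learnable [Ang88].

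#### 1.2.2 Adding Thresholds with Signed Weights

The next hypothesis class contains the one treated in [ABFKP].

**Theorem 2** *Let $H$ be a monotone hypothesis class. Suppose that monotone DNF formulae are PAC learnable in polynomial time by hypotheses $g\vee h_1\vee\dots\vee h_\ell$, where $g\in H$ and the $h_i$ are arbitrary linear threshold functions. Then $\mathsf{NP}\subseteq\mathsf{RTIME}(N^{O(\log\log N)})$.*

A slightly larger class would already be unrestricted. By Berkowitz's theorem on slice functions [Ber82], every polynomial-size circuit can be written as $\bigvee_j (g_j(x)\wedge[\sum_i x_i\le j])$ with polynomial-size monotone circuits $g_j$.

#### 1.2.3 Hardness of Fitting a Sample

**Theorem 3** *Fix $\lambda>0$. Unless $\mathsf{NP}\subseteq\mathsf{RTIME}(N^{O(\log\log N)})$, no randomized polynomial-time algorithm distinguishes the following two cases for a labelled sample of $L$ bits:*

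1. *The sample is consistent with a read-once monotone DNF with at most $L^\lambda$ literals.*
2. *Every monotone Boolean circuit of size at most $L^{1-\lambda}$ errs on at least a $0.49$ fraction of it.*

A comparable gap, with monotone formulae in the first case, was obtained in [CdRGS26] by a subexponential reduction.

Our assumption is stronger than $\mathsf{NP}\ne\mathsf{RP}$, so for ORs-of-thresholds alone the theorem of [ABFKP] has the weaker assumption. We do not prove our theorems from $\mathsf{NP}\neq\mathsf{RP}$. We also exclude only polynomial time, whereas [CdRGS26] states a quasi-polynomial bound.

### 1.3 Our Approach

#### 1.3.1 Hiding a Clique

We start from the clique-coloring problem, which is hard for monotone circuits [Raz85, AB87] and for monotone real circuits [Pud97, HC99]. A positive example points to one vertex in each of $K$ blocks. A negative example colors all vertices with $K-1$ colors.

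We give each block one pointer and one coloring for every label of a unique game. Positive examples index their data by labels on one side of the game, and negative examples by labels on the other side. A good labeling matches the two, and this yields a single term that rejects all negative examples and accepts noticeably many positive ones.

#### 1.3.2 Decoding a Circuit

To each gate we attach a short list of partial pointer tables and a short list of partial colorings. Each list depends on the questions of only one player. If the game has small value, parallel repetition shows that members of the two lists meet in few blocks. An adversary can then pass from the output to an input without exposing two blocks of the same color, which is impossible.

The adversary argument follows dag-like lifting [GGKS20] and its sunflower versions [LMMPZ22, dRV25]. Lifting was applied to learning in [CdRGS26]. We also use density restoration [GPW20], robust sunflowers [Ros14], and spread distributions [ALWZ21, FKNP21]. The new ingredients are the label-indexed examples and the separation of the two lists. These make the circuit lower bound depend on the value of the game, and let it exceed any fixed power of the size of the target DNF.

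## 2 Preliminaries

Logarithms have base two.

### 2.1 Learning Models

A PAC learner receives independent examples labelled by a target $f$. It runs in time polynomial in $n$, the size of $f$ and $1/\epsilon$, and with probability $2/3$ returns a hypothesis of error at most $\epsilon$.

A *monotone real circuit* is a directed acyclic graph whose sources are Boolean variables or real constants. Every other node applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in each argument, to two earlier nodes. The output takes values in $\{0,1\}$. The size is the number of nodes. A nonnegative weighted sum followed by a nondecreasing activation is a chain of such gates.

A *monotone hypothesis class* is a polynomial-time recognizable set of descriptions of Boolean functions. Each description must be evaluable in polynomial time. Its function must have a monotone real circuit of size polynomial in $n$ and the description length.

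For distributions $P,Q$, put
$$\mathrm{adv}(h;P,Q)=\Pr_P[h=1]-\Pr_Q[h=1].$$

### 2.2 Unique Games

A unique game $\Gamma$ is a bipartite multigraph on $(V,U)$ without isolated vertices, with an alphabet $\Sigma$ and a permutation $\pi_e$ of $\Sigma$ for each edge. A labeling $\alpha$ satisfies $e=(v,u)$ if $\pi_e(\alpha(u))=\alpha(v)$. The value $\mathrm{val}(\Gamma)$ is the largest fraction of edges satisfied by a labeling.

A vertex $v\in V$ is *perfect* for $\alpha$ if $\alpha$ satisfies every edge at $v$. The *strong value* is the maximum, over $\alpha$, of the probability that the $V$-endpoint of a random edge is perfect.

The repeated game $\Gamma^t$ has $t$-tuples as its vertices, edges and labels, with permutations acting coordinatewise.

**Theorem 4** ([DS14, Corollary 1.3]) *If $\mathrm{val}(\Gamma)\le\delta$, then $\mathrm{val}(\Gamma^t)\le(4\delta)^{t/4}$.*

### 2.3 Spread Distributions

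A random subset $R$ of a finite set is *$\kappa$-spread* if $\Pr[J\subseteq R]\le\kappa^{-|J|}$ for every $J$. The next two lemmas are standard, and we include proofs.

**Lemma 5** *For every random set $R$ and $\kappa>1$, there is a set $Z$ such that $\Pr[Z\subseteq R]\ge\kappa^{-|Z|}$ and, conditioned on $Z\subseteq R$, the set $R\setminus Z$ is $\kappa$-spread. If $R$ is uniform over more than $\kappa^j$ sets of size $j$, then $|Z|<j$.*

**Proof:** Choose $Z$ to maximize $\kappa^{|Z|}\Pr[Z\subseteq R]$. Comparison with $\emptyset$ gives the first property, and comparison with supersets of $Z$ gives the second. In the last case, a set of size at least $j$ violates the first property. □

A *pattern* on a set $\Omega$ is a partial coloring with colors in $[K-1]$. We view it as a set of (element, color) pairs.

**Lemma 6** *Let $m,\ell$ be positive integers. Let $R$ be a $(Km\ell)$-spread random pattern with $|R|\le m$. A uniform coloring of $\Omega$ contains some pattern in the support of $R$, except with probability at most $(2/3)^\ell$.*

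**Proof:** Let $B$ contain each (element, color) pair independently with probability $p=1/(K\ell)$. Put $\Phi=\mathbf E_R[p^{-|R|}\mathbf 1_{R\subseteq B}]$. Then $\mathbf E\Phi=1$. For an independent copy $R'$ of $R$,
$$\mathbf E\Phi^2=\mathbf E\,p^{-|R\cap R'|}\le \mathbf E_R\sum_{J\subseteq R}p^{-|J|}\Pr[J\subseteq R']\le(1+1/m)^m<3 .$$
Thus $B$ contains a pattern in the support with probability at least $1/3$. A union of $\ell$ independent copies of $B$ fails with probability at most $(2/3)^\ell$. This union contains each pair independently with probability at most $1/K$.

Now, one element at a time, replace the element's random set of colors by a single uniform color. Given the other elements, success is either certain or means receiving a color from some set $J$. In the latter case its probability changes from at most $|J|/K$ to $|J|/(K-1)$. So the success probability never decreases. □

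## 3 Hardness of Learning DNF by Monotone Circuits

### 3.1 The Distribution

Fix an integer $c\ge1$ and an alphabet $\Sigma$. Let $\Gamma$ be a unique game over $\Sigma$ with $N$ edges. Let $w\ge\log N$ be an integer, sufficiently large in terms of $c$ and $|\Sigma|$. Set
$$K=10w,\quad W=2cK,\quad r=\lceil7\log K\rceil,\quad \kappa=2^r,\quad q=\kappa^2,\quad D=\kappa^K .$$
For $w=\lceil\log N\rceil$ we have $D=N^{O(\log\log N)}$.

We use the game $\Gamma^r$, whose alphabet is $\Lambda=\Sigma^r$. Elements of $\Omega=[K]\times\Lambda\times[q]$ are called *cells*. An *item* is a tuple $(i,u,b,p)\in[K]\times U^r\times\Lambda\times[q]$. The first coordinate of a cell or item is its *block*.

There is one Boolean variable for each unordered pair of items in different blocks. Their number is at most
$$(KN^r|\Sigma|^rq)^2\le(8|\Sigma|2^w)^{2r}\le D.$$
Add constant variables to make it exactly $D$.

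**Definition 7** *Choose independent uniform edges $e_i=(v_i,u_i)$ of $\Gamma^r$ for $i\in[K]$. Write $\mathbf e,\mathbf v,\mathbf u$ for the resulting tuples.*

- *The positive distribution $P$ uses $\mathbf v$ and a uniform pointer table $x:[K]\times\Lambda\to[q]$. An item $(i,u,b,p)$ is live if $x(i,\pi_e(b))=p$ for every edge $e$ joining $v_i$ to $u$. In particular, it is live if there is no such edge. A variable is $1$ exactly when both its items are live.*
- *The negative distribution $Q$ uses $\mathbf u$ and a uniform coloring $y:\Omega\to[K-1]$. The variable $\{(i,u,b,p),(j,u',b',p')\}$ is $0$ exactly when $u=u_i$, $u'=u_j$ and $y(i,b,p)=y(j,b',p')$.*

Both distributions can be sampled in time $\mathrm{poly}(D)$. We ignore the exponentially small error from sampling with fair coins.

### 3.2 The Case of Large Strong Value

**Lemma 8** *If $\Gamma$ has strong value at least $1/3$, there is a monotone term $T$ with $\Pr_Q[T=1]=0$ and $\Pr_P[T=1]\ge D^{-4}$.*

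**Proof:** Apply an optimal labeling coordinatewise to get a labeling $\alpha$ of $\Gamma^r$. Let $T$ be the AND of all variables whose two items have the form $(i,u,\alpha(u),1)$.

Under $Q$, two of the $K$ cells $(i,\alpha(u_i),1)$ have the same color, so $T=0$. Under $P$, all items used by $T$ are live if every $v_i$ is perfect and $x(i,\alpha(v_i))=1$ for every $i$. This has probability at least $(3^{-r}4^{-r})^K\ge D^{-4}$. □

### 3.3 The Case of Small Value

**Theorem 9** *If $\mathrm{val}(\Gamma)\le 2^{-400c-2}$, then every monotone real circuit $C$ of size at most $D^c$ satisfies $\mathrm{adv}(C;P,Q)\le3D^{-c}$.*

Fix such a circuit. Number its nodes $1,\dots,S$ in topological order with the output last, so $S\le D^c=\kappa^{W/2}$. When $\mathbf v$ is fixed, $g_t(x)$ denotes the value of node $t$ on the positive example given by $x$. When $\mathbf u$ is fixed, $g_t(y)$ denotes its value on the negative example given by $y$. Measures of sets of tables or colorings are uniform probabilities.

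#### 3.3.1 Positive Examples

Everything in this subsection depends only on $C$ and $\mathbf v$. Identify a pointer table $x$ with the set of cells $(i,a,x(i,a))$.

A set $\rho$ of at most $W$ cells is a *core* of a family $A$ of tables if there is a random $x\in A$ that always contains $\rho$ and for which $x\setminus\rho$ is $\kappa/(W+1-|\rho|)$-spread. We call this random table a *witness* for $\rho$. A core of $A$ is also a core of every larger family.

Let $X_0$ be the set of all tables. For $t=1,\dots,S$, define
$$A_t(\theta)=\{x\in X_{t-1}:g_t(x)\ge\theta\},$$
$$X_t=\{x\in X_{t-1}:x\text{ contains a core of }A_t(g_t(x))\}.$$
For $x\in X_t$, fix an inclusion-minimal such core $\rho_t(x)\subseteq x$.

**Lemma 10** *The set $X_{t-1}\setminus X_t$ has measure at most $\kappa^{-W}$. For each $j$, the function $\rho_t$ takes at most $\kappa^j$ values of size $j$.*

**Proof:** Suppose that $B=X_{t-1}\setminus X_t$ has larger measure. Apply Lemma 5 to a uniform $x\in B$. The resulting set $Z$ satisfies
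$$\kappa^{-|Z|}\le\Pr_{x\in B}[Z\subseteq x]\le\kappa^Wq^{-|Z|},$$
so $|Z|\le W$. Among the members of $B$ containing $Z$, let $x^*$ minimize $g_t$. All these members lie in $A_t(g_t(x^*))$, so $Z$ is a core of that family. Hence $x^*\in X_t$, a contradiction.

Next suppose that $\rho_t$ takes more than $\kappa^j$ values of size $j$. Lemma 5 gives $Z$ with $|Z|<j$, and a random value $\rho\supseteq Z$ of size $j$ for which $\rho\setminus Z$ is $\kappa$-spread. For each possible $\rho$, choose $x_\rho$ with $\rho_t(x_\rho)=\rho$. Let $\rho^*$ minimize $g_t(x_\rho)$, and let $\theta$ be this minimum.

Every possible $\rho$ is a core of $A_t(\theta)$. Draw $\rho$, and then draw $x$ from its witness. For $J$ disjoint from $Z$, summing over the value $J'$ of $J\cap\rho$ gives
$$\Pr[J\subseteq x]\le\sum_{J'\subseteq J}\kappa^{-|J'|}\Big(\frac{W+1-j}{\kappa}\Big)^{|J\setminus J'|}
=\Big(\frac{W+2-j}{\kappa}\Big)^{|J|}.$$
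Since $W+2-j\le W+1-|Z|$, the set $Z\subsetneq\rho^*$ is a core of $A_t(\theta)$. This contradicts the minimality of $\rho^*$. □

#### 3.3.2 Negative Examples

Everything in this subsection depends only on $C$ and $\mathbf u$. Put
$$M=(K|\Omega|)^W,\qquad \eta_j=(2M)^{-j-2}.$$
There are at most $M$ patterns of size at most $W$, and $M\ge\kappa^W$.

We have $\log(1/\eta_W)=O(K^2\log K)$, while $\kappa\ge K^7$ and $W=O(K)$. For large $w$, Lemma 6 with $m=2W$ and $\ell=K^3$ therefore gives the following.

**Corollary 11** *Let $R$ be a $\frac{\kappa}{2(W+1)}$-spread random pattern of size at most $2W$. The colorings containing no pattern in its support have measure at most $\eta_W/2$.*

Let $Y_0$ be the set of all colorings. Given $Y_{t-1}$, call a pattern $\sigma$ of size at most $W$ *$(t,\theta)$-low* if
$$\Pr_y[\,y\in Y_{t-1},\ \sigma\subseteq y,\ g_t(y)<\theta\,]\ge\eta_{|\sigma|}. \tag{1}$$
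A low pattern remains low when $\theta$ increases. Let $Y_t$ consist of those $y\in Y_{t-1}$ for which every $\sigma\subseteq y$ of size at most $W$ is $(t,\theta)$-low for every $\theta>g_t(y)$.

Let $\gamma$ be a nonempty pattern on cells not colored by $\sigma$, with $|\sigma\cup\gamma|\le W$. Call $\gamma$ a *$(t,\theta)$-obstacle* for $\sigma$ if $\sigma\cup\gamma$ is not $(t,\theta)$-low, but $\sigma\cup\gamma'$ is $(t,\theta)$-low for every $\gamma'\subsetneq\gamma$.

**Lemma 12** *The set $Y_{t-1}\setminus Y_t$ has measure at most $\kappa^{-W}$. For fixed $t,\sigma,j$, at most $\kappa^j$ patterns of size $j$ are $(t,\theta)$-obstacles for $\sigma$ for some $\theta$.*

**Proof:** Among the colorings removed because of a given $\sigma$, take one with largest $g_t$, together with a threshold $\theta$ that causes its removal. All colorings removed because of $\sigma$ belong to the event in (1) for this $\theta$. That event has measure less than $\eta_0$. The total measure removed is thus at most $M\eta_0\le\kappa^{-W}$.

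Suppose the second claim fails. Lemma 5 gives $Z$ with $|Z|<j$, and a family $\mathcal F$ of size-$j$ obstacles containing $Z$, such that $\gamma\setminus Z$ is $\kappa$-spread for uniform $\gamma\in\mathcal F$. For each member choose a threshold at which it is an obstacle. Let $\theta$ be the smallest chosen threshold.

Then $\sigma\cup Z$ is $(t,\theta)$-low, and no $\sigma\cup\gamma$ with $\gamma\in\mathcal F$ is. By Corollary 11, the probability in (1) for $\sigma\cup Z$ is less than
$$\eta_W/2+M\eta_{|\sigma|+j}\le\eta_{|\sigma|+|Z|}.$$
This is a contradiction. □

Let $\mathcal L_t$ be the smallest family of patterns that contains $\emptyset$ and is closed under the following step. Take $\sigma\in\mathcal L_t$ and a $(t,\theta)$-obstacle $\gamma$ for $\sigma$, for any $\theta$. Extend $\sigma$ by an arbitrary coloring of the cells of $\gamma$.

A step adding $j$ cells has at most $(\kappa K)^j$ outcomes. There are at most $2^m$ sequences of step sizes with sum $m$. Hence
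$$|\mathcal L_t|\le\sum_{m\le W}(2\kappa K)^m\le\kappa^{2W}. \tag{2}$$

#### 3.3.3 Comparing the Two Sides

Given $\mathbf e$, translate a set of cells from the positive side to the negative side by
$$\rho^{\mathbf e}=\{(i,\pi_{e_i}^{-1}(a),p):(i,a,p)\in\rho\}.$$
Call $\mathbf e$ *good* if, for every $t$, every value $\rho$ of $\rho_t$ and every $\sigma\in\mathcal L_t$, fewer than $w$ blocks contain a cell of $\rho^{\mathbf e}$ colored by $\sigma$.

**Lemma 13** *The tuple $\mathbf e$ is good with probability at least $1-\kappa^{-W}$.*

**Proof:** For each $\mathbf v$ and $t$, order the values of $\rho_t$ and the cells within each value. For each $\mathbf u$ and $t$, do the same for $\mathcal L_t$.

A failure of goodness can be described by:

- a node $t$ and the indices of $\rho$ and $\sigma$ in their lists;
- a set $I$ of $w$ blocks;
- for each $i\in I$, the indices of a cell $(i,a_i,p_i)$ of $\rho$ and a cell $(i,b_i,p_i)$ of $\sigma$ with $\pi_{e_i}(b_i)=a_i$.

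By Lemma 10 and (2), the number of descriptions is at most
$$S\cdot\kappa^{W+1}\cdot\kappa^{2W}\cdot2^K\cdot W^{2w}\le\kappa^{4W}.$$

Fix a description and the edges $e_j$ for $j\notin I$. Then $(a_i)_{i\in I}$ is a function of $(v_i)_{i\in I}$, and $(b_i)_{i\in I}$ is a function of $(u_i)_{i\in I}$. Use arbitrary labels where an index is invalid. These functions form a labeling of $\Gamma^{rw}$. By Theorem 4, all $w$ equations hold with probability at most $2^{-100crw}=\kappa^{-5W}$. A union bound finishes the proof. □

Fix a good $\mathbf e$. A *block coloring* is a vector $z\in[K-1]^K$. Write $z[\rho]$ for the pattern on $\rho^{\mathbf e}$ that gives color $z_i$ to every cell in block $i$. A *position* is a pair $(t,x)$ with $x\in X_t$.

**Lemma 14** *Let $(t,x)$ be a position, and put $\rho=\rho_t(x)$ and $\theta=g_t(x)$. There is a decision tree that queries at most $w$ coordinates of $z$ and has these properties:*

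1. *If it accepts $z$, then $z[\rho]$ is $(t,\theta)$-low.*
2. *If some $y\in Y_t$ contains $z[\rho]$ and has $g_t(y)<\theta$, then it accepts $z$.*

**Proof:** Lowness and obstacles refer to $(t,\theta)$. Start with $\sigma=\emptyset$ and repeat the following.

- If $\sigma$ is not low, reject.
- Otherwise, if $\sigma$ has no obstacle with all its cells in $\rho^{\mathbf e}$, accept.
- Otherwise take the first such obstacle. Query the blocks of its cells, and add those cells to $\sigma$ with the colors given by $z$.

Throughout, $\sigma\in\mathcal L_t$ and $\sigma\subseteq z[\rho]$. Since $\sigma$ grows, the procedure ends. Since $\mathbf e$ is good, it queries fewer than $w$ distinct blocks.

Suppose it accepts although $z[\rho]$ is not low. Then a minimal $\gamma\subseteq z[\rho]\setminus\sigma$ with $\sigma\cup\gamma$ not low is an obstacle, which is impossible. This proves the first property. Under the hypothesis of the second, every subset of $z[\rho]$ is low by the definition of $Y_t$, so the procedure cannot reject. □

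A run of a decision tree *collides* if it queries two distinct blocks with the same color. The next lemma is the usual lower bound for finding a pigeonhole collision.

**Lemma 15** *Let $\zeta$ assign distinct colors to at most $w$ blocks. There is a distribution on block colorings extending $\zeta$ under which every tree making at most $w$ queries collides with probability at most $1/4$.*

**Proof:** There are $m\ge9w$ uncolored blocks and $m-1$ unused colors. Merge a uniformly random pair of these blocks. Assign the unused colors to the resulting $m-1$ classes by a uniform bijection.

We may generate the bijection during the run. Fix a random order of the unused colors, independent of the pair, and give each newly queried class the next color. For a fixed order, let $I$ be the set of blocks queried when each new uncolored block receives the next color. The actual run follows this run until it completes the merged pair. It can therefore collide only if the pair lies in $I$. This has probability at most $\binom w2/\binom m2<1/4$. □

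Call a position $(t,x)$ *safe* if there is an assignment $\zeta$ of distinct colors to at most $w$ blocks such that $z[\rho_t(x)]$ is $(t,g_t(x))$-low for every $z$ extending $\zeta$. By Lemma 14, a position is safe whenever its tree has an accepting run that does not collide.

**Lemma 16** *No position is safe.*

**Proof:** Suppose $(t,x)$ is safe, with $t$ as small as possible. Let $\zeta$ be as in the definition, and put $\rho=\rho_t(x)$ and $\theta=g_t(x)$. Some coloring $y$ has $g_t(y)<\theta$, so node $t$ is not constant.

Suppose it is the variable $\{(i,u,b,p),(j,u',b',p')\}$. Then $\theta=1$, $u=u_i$ and $u'=u_j$. Every table in $A_t(1)$ contains the cells $(i,\pi_{e_i}(b),p)$ and $(j,\pi_{e_j}(b'),p')$. Since $\kappa>W+1$, both cells belong to the core $\rho$. Extend $\zeta$ to some $z$ with $z_i\ne z_j$. Every coloring containing $z[\rho]$ sets the variable to $1$. So $z[\rho]$ is not low, a contradiction.

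Thus node $t$ has two inputs $t_1,t_2<t$. Let $x'\in A_t(\theta)$ be a random witness for $\rho$. Since $x'\in X_{t-1}$, both $(t_1,x')$ and $(t_2,x')$ are positions.

By Lemma 15 and averaging, there is a fixed $z$ extending $\zeta$ such that, with probability at least $1/2$ over $x'$, neither of their trees collides on $z$. Condition $x'$ on this event. Then $x'\setminus\rho$ is $\frac{\kappa}{2(W+1)}$-spread. Translation by $\mathbf e$ permutes the cells, so the pattern
$$R=z\big[(\rho_{t_1}(x')\cup\rho_{t_2}(x'))\setminus\rho\big]$$
is spread with the same parameter. Its size is at most $2W$.

By safety, the colorings $y\in Y_{t-1}$ with $z[\rho]\subseteq y$ and $g_t(y)<\theta$ have measure at least $\eta_W$. By Corollary 11, one of them contains a pattern in the support of $R$. Fix this $y$ and a corresponding $x'$. Then $y$ contains both $z[\rho_{t_1}(x')]$ and $z[\rho_{t_2}(x')]$, and
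$$g_t(y)<\theta\le g_t(x').$$

The gate is nondecreasing, so $g_{t'}(y)<g_{t'}(x')$ for some $t'\in\{t_1,t_2\}$. Also $y\in Y_{t-1}\subseteq Y_{t'}$. By Lemma 14, the tree of $(t',x')$ accepts $z$. That run does not collide, so $(t',x')$ is safe. This contradicts the choice of $t$. □

**Proof:** (of Theorem 9) Fix a good $\mathbf e$ and put
$$A=\{x\in X_S:g_S(x)=1\},\qquad B=\{y\in Y_S:g_S(y)=0\}.$$
We claim that $\Pr[x\in A]\le\Pr[y\notin B]$.

Assume $A$ is nonempty, and choose $x\in A$ minimizing $j=|\rho_S(x)|$. By Lemma 15, there is a $z$ on which the tree of $(S,x)$ does not collide. By Lemma 16, the tree rejects $z$. By Lemma 14, no member of $B$ contains $z[\rho_S(x)]$. Hence $\Pr[y\notin B]\ge K^{-j}$.

This proves the claim when $j=0$. When $j\ge1$, Lemma 10 gives
$$\Pr[x\in A]\le\sum_{m\ge j}\kappa^mq^{-m}\le2\kappa^{-j}\le K^{-j},$$
and the claim again follows.

By Lemmas 10 and 12, each of $X_S$ and $Y_S$ omits measure at most $S\kappa^{-W}$. Averaging over $\mathbf e$ and using Lemma 13, we get
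$$\mathrm{adv}(C;P,Q)\le2S\kappa^{-W}+\kappa^{-W}\le3D^{-c}.\qquad\square$$

### 3.4 From the Gap to Learning

Let $P^*$ be the concatenation of $D^5$ independent samples from $P$, and define $Q^*$ in the same way. These distributions have $n=D^6$ variables. Let $\mathcal D$ choose one of them by a fair coin, and label the sample $1$ for $P^*$ and $0$ for $Q^*$.

**Corollary 17** *If $\Gamma$ has strong value at least $1/3$, some read-once monotone DNF with $D^5$ terms has error at most $e^{-D}$ on $\mathcal D$. If $\mathrm{val}(\Gamma)\le2^{-400c-2}$, every monotone real circuit $C$ of size at most $D^c$ has $\mathrm{adv}(C;P^*,Q^*)\le3D^{5-c}$.*

**Proof:** For the first claim, take the OR of the copies of the term from Lemma 8. It always rejects $Q^*$. It rejects $P^*$ with probability at most $(1-D^{-4})^{D^5}\le e^{-D}$.

For the second, change the copies from $P$ to $Q$ one at a time. Fixing the other copies leaves a monotone real circuit of no greater size. By Theorem 9, each change lowers the acceptance probability by at most $3D^{-c}$. □

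We use the following consequence of the 2-to-2 Games Theorem [KMS23], due to Bhangale and Khot. They obtain $1/2-\delta$ in place of $1/3$.

**Theorem 18** ([BK22]) *For every sufficiently small constant $\delta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish unique games of strong value at least $1/3$ from unique games of value at most $\delta$.*

**Proof:** (of Theorem 1) Increase $k$ to an integer such that $n^k$ bounds both the learner's running time and the monotone real circuit size of its output. Set $c=6k+6$. Given a SAT instance, apply Theorem 18 with $\delta=2^{-400c-2}$. Construct $\mathcal D$ with the smallest permitted $w$.

Run the learner on examples from $\mathcal D$. Reject if it exceeds its time bound or returns a description outside $H$. Otherwise estimate $\mathrm{adv}(h;P^*,Q^*)$ to within $n^{-k}/2$, with failure probability $o(1)$. Accept if the estimate exceeds $n^{-k}$.

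If the formula is satisfiable, all the examples agree with the DNF of Corollary 17, except with probability $n^ke^{-D}=o(1)$. So with probability $2/3-o(1)$, the hypothesis has advantage at least $2n^{-k}-2e^{-D}$ and we accept.

If the formula is unsatisfiable, every possible hypothesis has advantage at most $3D^{5-c}=3n^{-k}/D$. We then reject with probability $1-o(1)$.

This is a bounded-error algorithm for SAT with running time $\mathrm{poly}(D)=N^{O(\log\log N)}$. To make its error one-sided, amplify it, search for a satisfying assignment by self-reduction, and check the assignment. □

## 4 Signed Thresholds and Sample Fitting

### 4.1 Hardness with Signed Thresholds

We combine Corollary 17 with the distribution of Alekhnovich et al. The next statement follows from their Lemma 21 and Theorem 22 with $g=1$, after complementing inputs and labels, together with the chromatic number gap of Feige and Kilian [FK98].

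**Theorem 19** ([ABFKP]) *For every constant integer $m\ge3$, a randomized polynomial-time reduction maps a formula $\varphi$ to an integer $N'\ge|\varphi|$ and an efficiently sampleable labelled distribution $\mathcal D'$ on $mN'$ variables. Each label has probability $1/2$. With high probability:*

1. *If $\varphi$ is satisfiable, a monotone DNF with at most $N'$ terms is consistent with $\mathcal D'$.*
2. *Otherwise, every OR of at most $(N')^{m-2}$ thresholds has error at least $(N')^{-6}$ on $\mathcal D'$.*

Let $P'$ and $Q'$ be the positive and negative parts of $\mathcal D'$.

**Proof:** (of Theorem 2) The constants $c$ and $m$ are chosen below. Given $\varphi$, construct $\Gamma$ as before, and let $D_0$ be the value of $D$ for the smallest permitted $w$. Pad $\varphi$ to length at least $D_0$ and apply Theorem 19. Choose the largest $w$ with $D\le N'$. Increasing $w$ by one at most squares $D$, so $D\le N'\le D^2$.

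An example consists of independent samples from $\mathcal D$ and $\mathcal D'$, labelled by the AND of their labels. If $\varphi$ is satisfiable, the AND of the two targets is a monotone DNF with at most $D^7$ terms on at most $D^7$ variables. It gives the correct label except with probability $e^{-D}$.

Run the learner with $\epsilon=D^{-13}$. Its running time, the number of thresholds it outputs, and the circuit size of $g$ are all at most $D^k$. Here $k$ is an integer independent of $c$ and $m$. Take $c=k+19$ and $m=k+2$. Reject late or malformed outputs. Otherwise estimate the error to within $\epsilon/2$, and accept if the estimate is at most $2\epsilon$. A satisfiable formula is accepted with probability $2/3-o(1)$.

Suppose $\varphi$ is unsatisfiable and the output $g\vee h$ has error at most $3\epsilon$, where $h$ is the OR of the thresholds. Its error on each of
$$P^*\times P',\qquad Q^*\times P',\qquad P^*\times Q'$$
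is then at most $12\epsilon$.

In particular, $g$ accepts $Q^*\times P'$ with probability at most $12\epsilon$. Apply Corollary 17 for each fixed second sample. It shows that $g$ accepts $P^*\times P'$ with probability at most $12\epsilon+3D^{5-c}\le13\epsilon$.

Thus $h$ rejects $P^*\times P'$ with probability at most $25\epsilon$. It accepts $P^*\times Q'$ with probability at most $12\epsilon$. Fixing the first sample suitably gives an OR of at most $(N')^{m-2}$ thresholds whose error on $\mathcal D'$ is at most
$$19\epsilon<D^{-12}\le(N')^{-6}.$$
This contradicts Theorem 19, so we reject with high probability. The running time is $\mathrm{poly}(D_0)$, and we conclude as in Theorem 1. □

### 4.2 Hardness of Fitting a Sample

**Proof:** (of Theorem 3) Take an integer $k$, large in terms of $\lambda$, and set $c=6k+6$. Construct $\mathcal D$ as in the proof of Theorem 1 and draw $n^k$ examples. The sample has length $L=(n+1)n^k$. For large $k$ we have $n\le L^\lambda$ and $L^{1-\lambda}\le n^{k-1}$.

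If the formula is satisfiable, the DNF of Corollary 17 fits the sample with probability $1-o(1)$. It has at most $n$ literals.

Otherwise, every monotone Boolean circuit of size at most $n^{k-1}$ has error at least $1/2-o(1)$ on $\mathcal D$. Its sample error is below $0.49$ with probability $2^{-\Omega(n^k)}$. There are $2^{O(n^{k-1}\log n)}$ such circuits of fan-in two, so with probability $1-o(1)$ none has sample error below $0.49$. A polynomial-time distinguisher would therefore decide SAT in randomized time $\mathrm{poly}(D)$. □
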